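# The exact cost of cut elimination and of bounded-rank deskolemization in LKʰ

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed $r\ge2$, eliminating cuts of rank $r$ from LKʰ-proofs of pure sequents costs exactly $r$ exponentials, both in height and in number of sequents. Lowering the cut-rank to $s$, where $1\le s<r$, costs exactly $r-s+1$. Eliminating a Skolem function from arbitrary proofs of cut-rank $r$ also costs exactly $r$ exponentials in number of sequents, if the resulting cut-rank must stay below a fixed bound. This holds already for the axiom $\forall x\,R(x,f(x))$.

## 1 Introduction

Komara's LKʰ [9] is a sequent calculus for first-order logic without equality in which Henkin constants replace eigenvariables. Its two main theorems raise two questions.

> A proof of a pure sequent with height $h$ and cut-rank $r$ can be made cut-free with height at most $2^h_{2r}$ [9, Thm. 7.8]. How many of these $2r$ exponentials are needed?

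> A Skolem function can be removed from a proof that is free for it, keeping the cut-rank and at most doubling the length [9, Thm. 8.2]. What is the cost without freeness, if the cut-rank is to stay bounded?

Here $2^x_0=x$ and $2^x_{k+1}=2^{2^x_k}$. The length of a proof is the number of its sequents, and the cut-rank is the greatest depth of a cut-formula, atoms having depth 1. A sequent is pure if it contains no Henkin constant. Freeness says, roughly, that cuts do not apply the Skolem function to bound variables.

Statman [11] and Orevkov [10] showed that cut elimination in the ordinary calculus LK is non-elementary. Following Zhang [13] and Gerhardy [8], Buss [6] obtained a lower bound of $r-O(1)$ exponentials. Bounds of this precision do not reveal what the eigenvariable condition contributes. That condition is also relaxed in the calculus LK⁺⁺ of Aguilera and Baaz [1], a close relative of LKʰ. It can be restored cheaply if deeper cuts are admitted [1, Thm. 2.8]; see also the recent survey [3].

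On the second question, Baaz, Hetzl and Weller [4] proved exponential upper and lower bounds for deskolemizing cut-free LK-proofs. Avigad [2] gave a polynomial elimination, with no bound on the cut-rank, for theories that code finite functions. Komara [9, Sect. 9] asks whether his restriction on cuts can be lifted.

We determine the number of exponentials in both questions, for every fixed $r\ge2$.

- Cut elimination takes height $h$ to $2_r^{h\pm O(1)}$ and length $l$ to $2_r^{\Theta(l)}$ in the worst case. For reduction to cut-rank $s$ with $1\le s<r$, the tower has height $r-s+1$ (Thm. 6.4). Thus the double exponential that Komara spends on one rank [9, Lemma 7.7] is necessary at every rank, yet $i$ consecutive ranks cost at most $i+1$ exponentials.
- At the same cut-rank $r$, LK-proofs can be exponentially longer than LKʰ-proofs (Cor. 6.5).
- Without freeness, and with any fixed bound $s$ on the resulting cut-rank, eliminating a Skolem function takes length $l$ to $2_r^{\Theta(l)}$ in the worst case (Thm. 7.1). So removing all cuts first is an essentially optimal method.

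The constants and the hard sequents depend on $r$ and $s$.

Section 2 explains the ideas. Section 3 fixes the calculus, and Section 4 collects basic proof transformations. Section 5 constructs the sequents used in all the lower bounds. The main results are proved in Sections 6 and 7.

## 2 Where the extra exponential comes from: motivation behind the bounds

Suppose that we can prove $I[0]$ and $I[z]\to I[z+1]$, where $I$ is prenex. The usual way to reach $I[2^n]$ in $O(n)$ steps is to cut on the formulas $\forall u\,(I[u]\to I[u+2^i])$. These are deeper than $I$.

In LKʰ the formula $I[t]$ is equivalent to a quantifier-free statement about Henkin constants. With suitable function symbols we can therefore write terms describing a binary search for a failure of the induction step. The $n$ stages of the search are verified separately, with cuts no deeper than $I$. This works because a Henkin constant may be mentioned outside the subproof that introduces it.

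The gain occurs only once. One exponential in height restores the eigenvariable condition for all formulas of depth at most $r$ simultaneously, and ordinary cut reduction preserves it.

To prove lower bounds against proofs that still contain cuts, we split one predicate into a conjunction of $m$ predicates. A formula with fewer than $m$ atoms misses one of them. We interpret its Henkin constant by a witness for which the missing conjunct fails, so that this witness is of no use to the proof.

Several ingredients are borrowed. The formulas $I_i$ below are the Gentzen–Solovay formulas (see [6]). Proving induction by binary search is familiar from bounded arithmetic [5]. Placing cuts at the root in the order of their Henkin constants comes from Komara's quasiregularization [9, Lemma 7.3]. Lemma 6.2 is standard cut reduction [12], and the saving in Lemma 6.3 has an analogue in [7].

## 3 Sequent calculus LKʰ

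**3.1 Henkin constants.** We follow the terminology of [9]. Terms and formulas are closed, while semiterms and semiformulas may contain free variables. The depth $\mathrm d(A)$ is 1 for atoms, $\top$ and $\bot$. Otherwise it exceeds by one the greatest depth of an immediate subformula.

A language is expanded in stages. At each stage we add a constant $c_{QxA}$ for every quantifier formula $QxA$ that does not yet have one. The formula is the *index* of the constant, and the stage is its *rank*. The *Henkin axioms* are
$$\exists xA\to A[c_{\exists xA}],\qquad A[c_{\forall xA}]\to\forall xA .$$
A constant *occurs deeply* in an expression if it occurs there, or occurs deeply in the index of a Henkin constant occurring there. Henkin constants occurring deeply in $QxA$ have smaller rank than $c_{QxA}$.

**3.2 Inference rules.** We write $\mathsf TA$ for a formula in the antecedent and $\mathsf FA$ for a formula in the succedent. A sequent is a finite set of such signed formulas, and $\bar X$ is $X$ with the opposite sign. The formula $\mathsf TA$ is *correct* in a structure if $A$ is true, and $\mathsf FA$ is correct if $A$ is false. A sequent holds in a structure if some member of it is incorrect.

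A sequent is an axiom if it contains $\mathsf T\bot$, or $\mathsf F\top$, or both $\mathsf TA$ and $\mathsf FA$ for an atom $A$. A logical inference has a principal formula in its conclusion. Each premise consists of the conclusion together with the *components* shown below, where a semicolon separates two premises.

| Type | Principal formula | Components |
|---|---|---|
| $\alpha$ | $\mathsf T(A\wedge B)$ | $\mathsf TA,\ \mathsf TB$ |
| $\alpha$ | $\mathsf F(A\vee B)$ | $\mathsf FA,\ \mathsf FB$ |
| $\alpha$ | $\mathsf F(A\to B)$ | $\mathsf TA,\ \mathsf FB$ |
| $\alpha$ | $\mathsf T\neg A$, resp. $\mathsf F\neg A$ | $\mathsf FA$, resp. $\mathsf TA$ |
| $\beta$ | $\mathsf F(A\wedge B)$ | $\mathsf FA$ ; $\mathsf FB$ |
| $\beta$ | $\mathsf T(A\vee B)$ | $\mathsf TA$ ; $\mathsf TB$ |
| $\beta$ | $\mathsf T(A\to B)$ | $\mathsf FA$ ; $\mathsf TB$ |
| weak | $\mathsf T\forall xA$, resp. $\mathsf F\exists xA$ | $\mathsf TA[t]$, resp. $\mathsf FA[t]$, for any term $t$ |
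| strong | $\mathsf T\exists xA$, resp. $\mathsf F\forall xA$ | $\mathsf TA[c_{\exists xA}]$, resp. $\mathsf FA[c_{\forall xA}]$ |

A cut on $A$ infers $S$ from $S,\mathsf TA$ and $S,\mathsf FA$. There is no eigenvariable condition. Proofs are trees. The height $|\pi|$ is the number of sequents on a longest branch, so the length of $\pi$ is less than $2^{|\pi|}$. Cut-free proofs have cut-rank 0.

*Remark.* Komara uses multisets and keeps the principal formula only in weak inferences. The two versions translate into each other without increasing height, length or cut-rank. In one direction, label each node with all signed formulas at or below it. In the other, first bypass every inference that has a premise equal to its conclusion. Then only weak formulas can be principal twice on a branch, so the others can be discarded once used.

**3.3 Deep substitution.** Let $a$ be a pure constant and $t$ a term. We obtain $E\{a/t\}$ from an expression $E$ by replacing $a$ with $t$ and, recursively, each $c_B$ with $c_{B\{a/t\}}$. This operation preserves depth and commutes with instantiation of quantifiers. Hence it takes LKʰ-proofs to LKʰ-proofs of the same height, length and cut-rank.

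## 4 Properties of mixed proofs

**4.1 Definition.** Add infinitely many new pure constants, called *parameters*, and form Henkin constants over the enlarged language. A *regular* strong inference uses, instead of the Henkin constant, a parameter that does not occur deeply in its conclusion.

A *mixed proof* may use both kinds of strong inference. It is *$r$-regular* if all its strong inferences on formulas of depth at most $r$ are regular. An *LK-proof* is a mixed proof without Henkin constants in which all strong inferences are regular.

**4.2 Lemma.** *Let $r\ge0$. The following transformations do not increase height, length or cut-rank, and the first two preserve $r$-regularity.*

1. *A mixed proof of $S$ yields mixed proofs of $S\{a/t\}$, for any parameter $a$, and of any $S'\supseteq S$.*
2. *(Inversion.) Let $X$ be of type $\alpha$ or $\beta$, or strong of depth at most $r$. Let $U$ be the set of components in one premise of its rule, where in the strong case any term $t$ may replace the constant. An $r$-regular proof of $S,X$ yields a proof of $S,U$.*
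3. *A mixed proof of $S$ yields an LKʰ-proof of $S$. If no parameter occurs deeply in $S$, this proof can be taken in the original language.*

*Proof.* We use induction on the height in each part.

(1) If the last inference is regular, first rename its parameter to a fresh one by the inductive hypothesis. Then transform the premises and repeat the inference.

(2) If $X\in S$, use weakening. If $S,X$ is an axiom, so is $S$. Suppose that the last inference has principal formula $X$. Then one premise is $S,U,X$, after substituting $t$ for the parameter in the strong case, and the inductive hypothesis applies to it. Any other last inference is repeated after transforming its premises, its parameter being renamed first.

(3) Transform the proofs of the premises. If the last inference is regular, substitute the appropriate Henkin constant for its parameter in the transformed proof. This leaves $S$ unchanged. At the end, substitute a term of the original language, such as $c_{\exists x\top}$, for the remaining parameters. ∎

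**4.3 Lemma.** *Let $A_1,\dots,A_n$ be quantifier formulas of depth at most $r$. Suppose that a sequent $S$, not necessarily pure, holds in all structures satisfying their Henkin axioms. Then $S$ has an LKʰ-proof of cut-rank at most $r$.*

*Proof.* Working upwards from $S$, cut on each $A_i$ in turn on every branch. In the premise where $A_i$ has its strong sign, apply the strong rule with the Henkin constant.

Each top sequent contains $S$ and, for every $i$, a signed formula whose correctness implies the Henkin axiom for $A_i$. So each top sequent is logically valid when Henkin constants are read as ordinary constants. By cut-free completeness of the ordinary sequent calculus [12], it has a cut-free mixed proof using fresh parameters. Apply Lemma 4.2(3). ∎

## 5 Examples of hard sequents

Fix $q,m\ge1$ throughout this section. The numbers $1,\dots,m$ are called *colours*.

**5.1 The formulas.** The language $L_0$ has the following symbols:

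- constants $0,1,e$;
- unary function symbols $\exp,\mathrm{app}_0,\mathrm{app}_1,p_0,p_1$;
- binary function symbols $+$ and $\langle\cdot,\cdot\rangle$, and a ternary function symbol $\mathrm{if}$;
- ordinary binary predicate symbols $\approx,G_1,\dots,G_m$.

Numerals are given by $\underline0=0$ and $\underline{n+1}=\underline n+1$. Put
$$\begin{aligned}
G[z,x]&\equiv G_1(z,x)\wedge\dots\wedge G_m(z,x),\\
\mathrm{Step}&\equiv\forall x\forall z\,\bigl(G[z,x]\to G[z+1,\mathrm{app}_0x]\vee G[z+1,\mathrm{app}_1x]\bigr),\\
I_1[z]&\equiv\exists x\,G[z,x],\\
I_{i+1}[z]&\equiv\forall u\,\bigl(I_i[u]\to I_i[u+\exp z]\bigr).
\end{aligned}$$
We write $I$ for $I_q$, and $C_n$ for the existential formula $I_1[\exp^q\underline n]$.

By induction, $I_i$ has a prenex form with $i$ alternating quantifier blocks. Hence one of $I$ and $\neg I$, call it $I^*$, has a prenex form with $q$ blocks of which the last is existential. Let $Q_1,\dots,Q_q$ be the quantifiers of these blocks.

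Write the matrix in disjunctive normal form as $\bigvee_i\bigwedge_{j\le m}\varphi_{ij}$, where $\varphi_{ij}$ is a possibly empty conjunction of $G_j$-literals. Add a new variable $v$ to the last block and put
$$\psi'_j\equiv\bigvee_i\,(v\approx\underline i\wedge\varphi_{ij}).$$
For each $\nu\le q$, replace the variables $y_0,y_1,\dots$ of the $\nu$-th block by the semiterms $p_0x_\nu,\ p_0p_1x_\nu,\ \dots$ in one new variable $x_\nu$. This turns $\psi'_j$ into a quantifier-free semiformula $\psi_j[z,\vec x]$, where $\vec x=x_1,\dots,x_q$. Its only predicate symbols are $\approx$ and $G_j$.

The language $L$ extends $L_0$ by function symbols $g_1,\dots,g_m$ of arity $q+1$ and a binary predicate symbol $R$.

**5.2 The structures.** A *cell* is either a natural number or a pair $(w,Z)$, where $w$ is a binary word and $Z$ is a set of colours. The cell $(w,Z)$ is *full* if $Z$ contains all colours.

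An *element* consists of an infinite sequence of cells and a truth value, called its *flag*. Its *number* $\#x$ is its first cell if that cell is a natural number, and is 0 otherwise.

For each binary word $\sigma$ we define an $L$-structure $M_\sigma$ on the set of all elements. The symbols of $L_0$ ignore the flags of their arguments, and its constants and functions return the flag false.

- The symbols $0$, $1$, $x+y$ and $\exp x$ give the constant sequences with entries $0$, $1$, $\#x+\#y$ and $2^{\#x}$.
- The function $\mathrm{if}(x,y,z)$ gives the constant sequence with entry $\#y$ if $\#x=0$, and with entry $\#z$ otherwise.
- Every cell of $e$ is the full cell with the empty word.
- The function $\mathrm{app}_b$ changes every cell $(w,Z)$ to $(wb,Z)$ and leaves numbers alone.
- The function $\langle x,y\rangle$ interleaves two sequences, and $p_0,p_1$ recover them.
- $x\approx y$ holds iff $\#x=\#y$.
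- $G_j(z,x)$ holds iff the first cell of $x$ is a pair $(w,Z)$ such that $j\in Z$ and $w$ is a prefix of $\sigma$ of length $\#z$.

The additional symbols of $L$ use the flags.

- $g_j(z,\vec x)$ is the zero sequence, with the truth value of $\psi_j[z,\vec x]$ as its flag.
- $R(x,y)$ holds iff the flag of $x$ is the truth value of $\#y=0$.

Let $\Omega$ be the set of all pure universal prenex $L$-formulas that are true in every $M_\sigma$. The formula $\forall x\exists y\,R(x,y)$ is true in every $M_\sigma$, with $0$ or $1$ as witness. The formula $\mathrm{Step}$ is false in $M_\sigma$, but it fails only at those $x$ whose first cell is the full cell with word $\sigma$.

**5.3 Lemma.** *The universal closures of the following are logical consequences of $\Omega$ and $\mathrm{Step}$:*

1. $z\approx z'\to(I_i[z]\leftrightarrow I_i[z'])$;
2. $I[0]$, $\ I[z]\to I[z+1]$, *and* $\ I[z]\to I_1[\exp^{q-1}z]$;
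3. $I^*[z]\leftrightarrow Q_1x_1\dots Q_qx_q\bigwedge_j\psi_j[z,\vec x]$;
4. $R(g_j(z,\vec x),y)\leftrightarrow(\psi_j[z,\vec x]\leftrightarrow y\approx0)$.

*Proof.* (1) The variable $z$ occurs in $I_i$ only in first arguments of atoms $G_j$, which are built with $+$ and $\exp$. For each such atom the corresponding implication belongs to $\Omega$.

(2) We have $I_1[0]$ because $G[0,e]\in\Omega$, and $\mathrm{Step}$ gives $I_1[z]\to I_1[z+1]$. Assume these two properties for $I_i$. The set $\Omega$ contains the closures of
$$u+\exp0\approx u+1,\qquad (u+\exp z)+\exp z\approx u+\exp(z+1),\qquad 0+\exp z\approx\exp z .$$
By (1), the first gives $I_{i+1}[0]$. The second, with two applications of $I_{i+1}[z]$, gives $I_{i+1}[z]\to I_{i+1}[z+1]$. The third, with $I_i[0]$, gives $I_{i+1}[z]\to I_i[\exp z]$. The claim follows by induction.

(3) The set $\Omega$ contains $\underline i\approx\underline i$ and, for $i\ne i'$, the closure of $\neg(v\approx\underline i\wedge v\approx\underline{i'})$. So the matrix of $I^*$ is equivalent to $\exists v\bigwedge_j\psi'_j$.

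For a block $y_0,\dots,y_k$, let $t=\langle y_0,\langle y_1,\dots\langle y_k,0\rangle\dots\rangle\rangle$. Then $\Omega$ implies $B[p_0p_1^it]\leftrightarrow B[y_i]$ for every atomic $L_0$-semiformula $B$, and hence for every $L_0$-semiformula. This justifies contracting each block to one variable.

(4) This closure belongs to $\Omega$. ∎

**5.4 Lemma (Short proofs).** *Let $K$ be a pure formula and $W[z,\vec x]$ a pure quantifier-free semiformula, both in a language containing $L$. Suppose that $\Omega$, $\mathrm{Step}$ and $K$ imply $\forall x\exists y\,R(x,y)$ and the closure of $W\leftrightarrow\bigwedge_j\psi_j$. Then there are a finite $\Gamma\subseteq\Omega$ and a constant $c$ such that, for all $n\ge1$, the sequent*
$$K,\mathrm{Step},\Gamma\Rightarrow C_n$$
*has an LKʰ-proof with cut-rank at most $q+\mathrm d(W)$, length at most $cn$ and height at most $\log_2n+c$.*

*Proof.* Put $r=q+\mathrm d(W)$, so that $r\ge2$. Given a term $t$, define $c_1(t),\dots,c_q(t)$ successively by letting $c_\nu(t)$ be the Henkin constant of
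$$Q_\nu x_\nu\dots Q_qx_q\,W[t,c_1(t),\dots,c_{\nu-1}(t),x_\nu,\dots,x_q].$$
Let $b_j(t)$ be the Henkin constant of $\exists y\,R(g_j(t,\vec c(t)),y)$. Let $H(t)$ consist of the Henkin axioms for these $q+m$ constants. All their indices have depth at most $r$.

We reason from $\Omega$, $\mathrm{Step}$ and $K$. By Lemma 5.3(3,4), the axioms $H(t)$ imply that the three formulas
$$I^*[t],\qquad W[t,\vec c(t)],\qquad b_1(t)+\dots+b_m(t)\approx0$$
are equivalent. Let $\chi(t)$ be the sum $b_1(t)+\dots+b_m(t)$ if $I^*$ is $I$, and $\mathrm{if}(b_1(t)+\dots+b_m(t),1,0)$ otherwise. Then $H(t)$ implies $I[t]\leftrightarrow\chi(t)\approx0$. Define an atom and a term by
$$\begin{aligned}
\mathrm{Gap}(t,t')&\equiv\ \chi(t)+\mathrm{if}(\chi(t+\exp t'),1,0)\approx0,\\
\mathrm{next}(t,t')&\equiv\ \mathrm{if}(\chi(t+\exp t'),\ t+\exp t',\ t).
\end{aligned}$$
Under $H(t)$ and $H(t+\exp t')$, the atom $\mathrm{Gap}(t,t')$ is equivalent to $I[t]\wedge\neg I[t+\exp t']$.

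Let $a,b$ be parameters. Each of the following sequents follows from our assumptions and finitely many sets $H(t)$:
$$\Rightarrow I_1[\exp^qb],\ \mathrm{Gap}(0,b),\tag{i}$$
$$\mathrm{Gap}(a,b+1)\Rightarrow\mathrm{Gap}(\mathrm{next}(a,b),b),\tag{ii}$$
$$\mathrm{Gap}(a,0)\Rightarrow{}.\tag{iii}$$
Indeed, (i) and (iii) follow from Lemma 5.3(1,2). For (ii), assume $I[a]$ and $\neg I[a+\exp(b+1)]$, and write $t$ for $\mathrm{next}(a,b)$. If $I[a+\exp b]$ holds, then
$$t\approx a+\exp b\quad\text{and}\quad t+\exp b\approx a+\exp(b+1).$$
Otherwise $t\approx a$ and $t+\exp b\approx a+\exp b$. In both cases Lemma 5.3(1) gives $I[t]\wedge\neg I[t+\exp b]$.

By compactness, a finite $\Gamma\subseteq\Omega$ suffices for all three arguments. Add $K,\mathrm{Step},\Gamma$ to the antecedents of (i)–(iii). Lemma 4.3 now gives three LKʰ-proofs of cut-rank at most $r$. They do not depend on $n$.

Put $u_n=0$, $u_i=\mathrm{next}(u_{i+1},\underline i)$ for $i<n$, and $P_i\equiv\mathrm{Gap}(u_i,\underline i)$. The constructions $\chi$, $\mathrm{Gap}$ and $\mathrm{next}$ commute with deep substitution for $a$ and $b$. Substitution instances of our three proofs therefore prove the $n+2$ sequents
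$$\Rightarrow C_n,P_n;\qquad P_n\Rightarrow P_{n-1};\qquad\dots;\qquad P_1\Rightarrow P_0;\qquad P_0\Rightarrow{},$$
each with $K,\mathrm{Step},\Gamma$ in the antecedent.

Using weakening, join these proofs by a balanced tree of cuts on the atoms $P_i$. The tree has $n+1$ cuts and $\lceil\log_2(n+2)\rceil$ levels. Remove any remaining parameters by Lemma 4.2(3). ∎

**5.5 Definition.** A quantifier formula is *narrow* if it has fewer than $m$ occurrences of atoms, not counting those inside indices of Henkin constants. A cut is narrow if all quantifier subformulas of its cut-formula are narrow.

A quantifier formula of depth at most $s$ has at most $2^{s-2}$ atoms. So if $m\ge2^{s-1}$, all cuts of rank at most $s$ are narrow. Quantifier-free cuts are always narrow.

**5.6 Lemma (Long proofs).** *Let $\Gamma\subseteq\Omega$ be finite. Every LKʰ-proof of*
$$\forall x\exists y\,R(x,y),\mathrm{Step},\Gamma\Rightarrow C_n\tag{$*$}$$
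*in which all cuts are narrow has length at least $2^n_{q+1}$, and hence height greater than $2^n_q$.*

*Proof.* The *trace* of an element is the sequence obtained by replacing each full cell with its word and every other cell with a blank symbol. An element is *blank* if it has no full cell.

*Claim 1. Let $QxB$ be narrow, and let the Henkin constants in $B$ be interpreted arbitrarily in $M_\sigma$. Then the Henkin axiom for $QxB$ can be satisfied by a blank element.*

Say that atoms of the forms $G_j(\dots)$ and $R(g_j(\dots),\dots)$ have colour $j$. An atom has at most one colour, so there is a colour $j$ that no atom of $B$ has.

Call two elements *similar* if their sequences agree after $j$ is deleted from all sets of colours. Every function of $M_\sigma$ preserves similarity. The relations $\approx$ and $G_i$ for $i\ne j$ are invariant under it. Hence $\psi_i$, and with it the flag returned by $g_i$, is invariant for $i\ne j$.

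Choose any element satisfying the Henkin axiom. Delete $j$ from all its sets of colours and keep its flag. The new element is blank. Use it as the value of $x$, keeping all other variables fixed. The value of each semiterm remains similar to its old value, and its flag can change only if the semiterm begins with $g_j$. So every atom of $B$ keeps its truth value under every assignment to the other variables. Then $B$ keeps its truth value, which proves the claim.

We now interpret the Henkin constants in each $M_\sigma$ by recursion on rank.

- A constant with index $\exists y\,R(t,y)$, where $t$ is a term, denotes whichever of $0$ and $1$ is a witness.
- Any other constant with narrow index denotes a blank element given by Claim 1.
- All remaining constants denote $0$. Their Henkin axioms may fail.

*Claim 2. The trace of the value of a term does not depend on $\sigma$.*

All Henkin constants are blank, as are the values of $0,1,+,\exp,\mathrm{if}$ and the $g_j$. The trace of $e$ is fixed. For pairing, projections and $\mathrm{app}_b$, the trace of the value is determined by the traces of the arguments. The claim follows by induction on the term.

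Let $\pi$ be a proof of $(*)$ with narrow cuts, and put $N=2^n_q$. Say that a term *names* a word if that word is the first entry of its trace. By Claim 2, a term names at most one word. We show that every word $\sigma$ of length less than $N$ is named by the term of some inference with principal formula $\mathsf T\,\mathrm{Step}$.

Suppose that $\sigma$ is not so named. We follow a branch of $\pi$ along which all signed formulas other than $\mathsf T\,\mathrm{Step}$ are correct in $M_\sigma$. The endsequent has this property, because $\sigma$ has no prefix of length $N$ and so $C_n$ is false. The property passes from the conclusion of each inference to one of its premises:

- At an inference on $\mathsf T\,\mathrm{Step}$, the component is correct because its term does not name $\sigma$.
- At any other weak inference, at a propositional inference and at a cut, we use the definition of truth.
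- At a strong inference, the principal formula descends either from a cut-formula or from the endsequent. In the first case it is narrow, and in the second it is $\mathsf T\exists y\,R(t,y)$. In both cases its Henkin axiom holds, so the component is correct.

The branch ends in an axiom, which cannot have the property. This is a contradiction.

There are $2^N-1$ words of length less than $N$. So $\pi$ has at least $2^N-1$ inner nodes, and its length is at least $2^N$. ∎

## 6 Cut elimination

For the upper bound we regularize once, and then reduce cuts within the class of $r$-regular proofs.

**6.1 Regularization lemma.** *Let $r\ge2$. Let $\pi$ be an LKʰ-proof of a pure sequent $S$ with length $l$, height $h$ and cut-rank at most $r$. Then $S$ has an $r$-regular proof with cut-rank at most $r$ and height at most $\min(3l+2r,\ 2^{h+r})$.*

*Proof.* List the distinct formulas of depth at most $r$ on which $\pi$ has strong inferences as $A_1,\dots,A_n$, in order of nondecreasing rank of their Henkin constants. Take new parameters $a_1,\dots,a_n$. Define a map $\theta$ on expressions by
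$$\theta c_{A_i}=a_i,\qquad \theta c_B=c_{\theta B}\quad\text{for every other index }B,$$
letting it commute with all other symbols. It fixes $S$ and commutes with instantiation. If $a_j$ occurs deeply in $\theta A_i$, then $c_{A_j}$ occurs deeply in $A_i$, and so $j<i$.

Let $X_i$ be $\theta A_i$ with its strong sign, and let $Y_i$ be its component formed with $a_i$. The tree $\theta\pi$ consists of correct LKʰ-inferences, except for the images of the strong inferences on the $A_i$. These have principal formula $X_i$ and component $Y_i$.

Build a new tree upwards from $S$. For $i=1,\dots,n$, cut on $\theta A_i$ on every branch. In the premise containing $X_i$, apply the strong rule with parameter $a_i$. This inference is regular by the ordering of the $A_i$. The construction adds at most $2n$ levels. Each top sequent $S'$ contains $S$ and, for every $i$, either $Y_i$ or $\bar X_i$.

Above $S'$ place $\theta\pi$, with $S'$ added to all its sequents. Consider an exceptional inference on $X_i$. If $Y_i\in S'$, its premise equals its conclusion, and we bypass it. Otherwise its conclusion contains both $X_i$ and $\bar X_i$. We then replace its subproof by the usual cut-free identity proof, which uses fresh parameters and has height at most $2r-1$.

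The resulting proof is $r$-regular and has height at most $2n+h+2r$. Since $n,h\le l$, this is at most $3l+2r$. Since $\pi$ has fewer than $2^{h-1}$ inner nodes, it is also at most $2^h+h+2r\le2^{h+r}$. ∎

**6.2 Reduction lemma I.** *Let $2\le\rho\le r$. An $r$-regular proof with length $l$ and cut-rank at most $\rho$ yields an $r$-regular proof of the same sequent with cut-rank less than $\rho$ and height at most $l$.*

*Proof.* Suppose that $S,X$ and $S,\bar X$ have $r$-regular proofs of cut-rank less than $\rho$ and heights $h_1,h_2$, where $X$ has depth $\rho$. We show that $S$ has such a proof of height at most $h_1+h_2+1$. The lemma then follows by induction on the given proof. By symmetry, we may assume that $X$ is of type $\alpha$ or weak.

Suppose that $X$ is of type $\alpha$. Inversion gives a proof of $S$ together with the components of $X$, and a proof of $S,\bar Y$ for each component $Y$. At most two cuts of smaller rank give $S$, with height at most $\max(h_1,h_2)+2\le h_1+h_2+1$.

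Suppose that $X$ is weak. By inversion, $S,\bar Y$ has a proof of height at most $h_2$ for every component $Y$ of $X$. We show by induction that an $r$-regular proof $\pi$ of $S',X$ with cut-rank less than $\rho$, where $S'\supseteq S$, yields such a proof of $S'$ of height at most $|\pi|+h_2$.

If $S',X$ is an axiom, so is $S'$. If the last inference has principal formula $X$ and component $Y$, the inductive hypothesis gives a proof of $S',Y$. We cut it against the weakened proof of $S,\bar Y$. Every other last inference is repeated after applying the inductive hypothesis to its premises. ∎

**6.3 Reduction lemma II.** *Let $r\ge2$. An $r$-regular proof with height $h$ and cut-rank at most 2 yields a cut-free $r$-regular proof of the same sequent with height at most $2^{h-1}$.*

*Proof.* Suppose that $S,X$ and $S,\bar X$ have cut-free $r$-regular proofs of height at most $k$, where $X$ has depth at most 2. By induction on $h$, it suffices to find such a proof of $S$ with height at most $2k$.

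If $X$ has depth 1, put $U=\{X\}$. Otherwise assume that $X$ is of type $\alpha$ or weak, and let $U$ be the set of all its possible components. All members of $U$ have depth 1. For each $Y\in U$, the sequent $S,\bar Y$ has a cut-free proof of height at most $k$, by assumption or by inversion.

Assume first that $U$ contains no pair $Y,\bar Y$. Let $\pi$ be a cut-free $r$-regular proof of $S',V$, where $S'\supseteq S$ and $V\subseteq U\cup\{X\}$. We show by induction that $S'$ has such a proof of height at most $|\pi|+k$.

An inference on $X$ is omitted, since its components lie in $U$. Any other inference has its principal formula in $S'$ and is repeated. Finally, suppose that $S',V$ is an axiom and $S'$ is not. Then some $Y\in U$ either has $\bar Y\in S'$ or is one of $\mathsf T\bot$ and $\mathsf F\top$. In the first case, weaken the proof of $S,\bar Y$. In the second, no rule or axiom uses $\bar Y$, so we drop it from the endsequent of that proof and then weaken.

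Taking $S'=S$ and $V=\{X\}$ gives the bound $2k$.

The set $U$ contains a pair $Y,\bar Y$ only when $X$ is $\mathsf F(B\to B)$. In that case both $S,\mathsf TB$ and $S,\mathsf FB$ have cut-free proofs of height at most $k$, and the case of depth 1 applies. ∎

**6.4 Cut elimination theorem.** *Let $r\ge2$ and $0\le s<r$. Put $k=r-s+1$ if $s\ge1$, and $k=r$ if $s=0$.*

1. *If a pure sequent has an LKʰ-proof with length $l$, height $h$ and cut-rank at most $r$, then it has an LKʰ-proof with cut-rank at most $s$, length at most $2_k^{3l+2r}$ and height at most $2_k^{h+r}$.*
2. *There are a finite language, a constant $c$ and pure sequents $S_n$ $(n\ge1)$ with the following properties. The sequent $S_n$ has an LKʰ-proof with cut-rank at most $r$, length at most $cn$ and height at most $\log_2n+c$. Every LKʰ-proof of $S_n$ with cut-rank at most $s$ has length at least $2_k^n$ and height greater than $2_{k-1}^n$.*

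Taking $c$ integral and $n=2^{h-c}$ in (2), we see that height $h$ may have to grow beyond $2_k^{h-c}$.

*Proof.* (1) Apply Lemma 6.1, and let $h_0$ be the resulting height. If $s\ge1$, apply Lemma 6.2 $r-s$ times. If $s=0$, apply it $r-2$ times and then apply Lemma 6.3. In either case there are $k-1$ steps, each taking height $x$ to at most $2^x$.

Lemma 4.2(3) now gives an LKʰ-proof with height at most $2_{k-1}^{h_0}$ and length less than $2_k^{h_0}$. Insert the two bounds on $h_0$.

(2) It suffices to treat $s\ge1$, since the case $s=1$ implies the case $s=0$. Use Section 5 with $q=r-s$ and $m=2^{s-1}$. Let $K$ be $\forall x\exists y\,R(x,y)$, and let $W$ be the balanced conjunction of the $m$ atoms $R(g_j(z,\vec x),0)$.

Then $\mathrm d(W)=s$, and $W$ is equivalent to $\bigwedge_j\psi_j$ by Lemma 5.3(4). Lemma 5.4 provides $\Gamma$ and the short proofs of the sequents $(*)$, with cut-rank at most $q+s=r$. Cuts of rank at most $s$ are narrow and $q+1=k$, so Lemma 5.6 gives the lower bounds. ∎

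**6.5 Corollary (The cost of the eigenvariable condition).** *For each $r\ge2$ there are pure sequents $S_n$ that have LKʰ-proofs with cut-rank at most $r$, length $O(n)$ and height $\log_2n+O(1)$, while every LK-proof of $S_n$ with cut-rank at most $r$ has length greater than $2^n$ and height greater than $n$.*

*Proof.* Take the sequents of Thm. 6.4(2) for $s=1$, and consider an LK-proof of $S_n$ with length $l$ and cut-rank at most $r$. It is already $r$-regular. Applying Lemma 6.2 $r-1$ times and then Lemma 4.2(3), we obtain an LKʰ-proof with cut-rank at most 1 and height at most $2^l_{r-2}$. Hence $2^l_{r-2}>2^n_{r-1}$, that is, $l>2^n$. The bound on the height follows. ∎

## 7 Eliminating Skolem functions

Let $\forall\vec x\exists y\,A[\vec x,y]$ and the formulas of $\Gamma,\Delta$ be pure and not contain $f$. Komara's elimination theorem concerns the passage from the first of the following sequents to the second:
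$$\forall\vec x\,A[\vec x,f(\vec x)],\Gamma\Rightarrow\Delta,\tag{7a}$$
$$\forall\vec x\exists y\,A[\vec x,y],\Gamma\Rightarrow\Delta.\tag{7b}$$
We need only its cut-free case [9, Par. 8.1 and Thm. 8.2]: a cut-free LKʰ-proof of (7a) with length $l$ yields a cut-free LKʰ-proof of (7b) that does not contain $f$ and has length at most $2l$.

For arbitrary proofs one can eliminate the cuts first. The next theorem shows that this is essentially optimal whenever the resulting cut-rank has a fixed bound, even one much larger than the original cut-rank.

**7.1 Elimination theorem.** *Let $r\ge2$.*

1. *If (7a) has an LKʰ-proof with length $l$ and cut-rank at most $r$, then (7b) has a cut-free LKʰ-proof without $f$ of length at most $2\cdot2_r^{3l+2r}$.*
2. *For every $s\ge0$ there are a constant $c$, a finite set $\Pi$ of pure universal formulas and pure existential formulas $C_n$ $(n\ge1)$, all in a finite language without $f$, such that*
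$$\forall x\,R(x,f(x)),\Pi\Rightarrow C_n$$
*has an LKʰ-proof with cut-rank at most $r$ and length at most $cn$, while every LKʰ-proof of*
$$\forall x\exists y\,R(x,y),\Pi\Rightarrow C_n$$
*with cut-rank at most $s$ has length at least $2^n_r$.*

*Proof.* (1) Combine Thm. 6.4(1) with the result just quoted.

(2) Use Section 5 with $q=r-1$ and $m=2^s$. Let $K$ be $\forall x\,R(x,f(x))$, and let $W$ be the single atom
$$f(g_1(z,\vec x))+\dots+f(g_m(z,\vec x))\approx0 .$$
By $K$ and Lemma 5.3(4), the atom $f(g_j(z,\vec x))\approx0$ is equivalent to $\psi_j[z,\vec x]$. The set $\Omega$ contains the closure of
$$y_1+\dots+y_m\approx0\ \leftrightarrow\ \bigwedge_j y_j\approx0 .$$
So $W$ is equivalent to $\bigwedge_j\psi_j$. Lemma 5.4 provides $\Gamma$ and short proofs of cut-rank at most $q+1=r$.

Put $\Pi=\{\mathrm{Step}\}\cup\Gamma$. All cuts of rank at most $s$ are narrow, so Lemma 5.6 gives the lower bound $2^n_{q+1}=2^n_r$. ∎

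**7.2 Valid axioms.** In connection with Pudlák's Problem 22, Komara considers a fixed provable formula $\forall\vec x\exists y\,A$. He obtains an elementary function $e_A$ with the following property [9, Thm. 8.5]. A proof of $\forall\vec x\,A[\vec x,f(\vec x)]\to B$ that is free for the new symbol $f$, with length $l$ and cut-rank at most $r$, yields a proof of $B$ with length at most $e_A(l)$ and cut-rank at most $r$. Freeness is indispensable here as well.

**7.3 Corollary.** *Let $A[x,y]\equiv\exists z\,R(x,z)\to R(x,y)$, so that $\forall x\exists y\,A$ is valid. No elementary function $e(l,r)$ has the following property: whenever $B$ is a pure formula without $f$ and $\forall x\,A[x,f(x)]\to B$ has an LKʰ-proof with length at most $l$ and cut-rank at most $r$, the formula $B$ has an LKʰ-proof with length at most $e(l,r)$ and cut-rank at most $r$.*

*Proof.* Suppose that $e$ is such a function. Choose $t\ge1$ with $e(l,r)\le2_t^{l+r}$ for all $l,r$. Apply Thm. 7.1(2) with $r=s=t+1$, and put
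$$B_n\equiv\Bigl(\forall x\exists y\,R(x,y)\wedge\bigwedge\Pi\Bigr)\to C_n .$$
The valid sequent
$$\forall x\,A[x,f(x)],\ \forall x\exists y\,R(x,y)\Rightarrow\forall x\,R(x,f(x))$$
has a fixed cut-free proof. One cut of rank 2 and a fixed number of propositional inferences therefore give proofs of $\forall x\,A[x,f(x)]\to B_n$ with length $O(n)$ and cut-rank at most $r$.

By inversion and Thm. 7.1(2), every proof of $B_n$ with cut-rank at most $r$ has length at least $2^n_{t+1}$. For large $n$ this exceeds the assumed bound $2_t^{O(n)}$. ∎

## 8 Conclusion

For fixed $r\ge2$, the $2r$ exponentials in Komara's cut elimination theorem can be reduced to $r$, and no further. The freeness hypothesis in his Skolem elimination theorem cannot be dropped: without it, the bound $2l$ becomes $2_r^{\Theta(l)}$.

The lower bounds have two limitations. First, their constants come from compactness and completeness, and we have not estimated their growth in $r$ and $s$. Second, Thm. 7.1(2) needs the bound on the cut-rank. Indeed, after a finite enlargement of $\Pi$, Lemma 5.4 gives the same sequents short proofs without $f$ at a higher cut-rank. We therefore make no claim about Problem 22 in its original form, which counts symbols and allows arbitrary cuts.

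## References

1. J. P. Aguilera and M. Baaz. Unsound inferences make proofs shorter. *J. Symb. Log.* 84 (2019), 102–122.
2. J. Avigad. Eliminating definitions and Skolem functions in first-order logic. *ACM Trans. Comput. Log.* 4 (2003), 402–415.
3. M. Baaz and M. Gamsakhurdia. Proof theory of quantifier shifts – an overview. arXiv:2610.37887, 2026.
4. M. Baaz, S. Hetzl and D. Weller. On the complexity of proof deskolemization. *J. Symb. Log.* 77 (2012), 669–686.
5. S. R. Buss. *Bounded Arithmetic*. Bibliopolis, 1986.
6. S. R. Buss. Sharpened lower bounds for cut elimination. *J. Symb. Log.* 77 (2012), 656–668.
7. P. Clairambault. Bounding linear head reduction and visible interaction through skeletons. arXiv:1503.04034, 2015.
8. P. Gerhardy. The role of quantifier alternations in cut elimination. *Notre Dame J. Formal Logic* 46 (2005), 165–171.
9. J. Komara. Efficient elimination of Skolem functions in LKʰ. arXiv:1909.01697, 2019.
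10. V. P. Orevkov. Lower bounds for increasing complexity of derivations after cut elimination. *J. Soviet Math.* 20 (1982), 2337–2350.
11. R. Statman. Lower bounds on Herbrand's theorem. *Proc. Amer. Math. Soc.* 75 (1979), 104–107.
12. A. S. Troelstra and H. Schwichtenberg. *Basic Proof Theory*, 2nd ed. Cambridge University Press, 2000.
13. W. Zhang. Cut elimination and automatic proof procedures. *Theoret. Comput. Sci.* 91 (1991), 265–284.
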